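\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace,enumitem}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^*}\xspace}
\newcommand{\FB}{\ensuremath{\mathsf{ATL}^*_{\mathsf{FB}}}\xspace}
\newcommand{\CTL}{\ensuremath{\mathsf{CTL}}\xspace}
\newcommand{\CTLs}{\ensuremath{\mathsf{CTL}^*}\xspace}
\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}\xspace}
\newcommand{\Agt}{\mathrm{Agt}}
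\newcommand{\St}{\mathrm{St}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dual}[1]{[\![#1]\!]}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\Fb}{\mathsf{F}^{\leq}}
\newcommand{\Gb}{\mathsf{G}^{\leq}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Rl}{\mathbin{\mathsf{R}}}
\newcommand{\Ub}{\mathbin{\mathsf{U}^{\leq}}}
\newcommand{\Rb}{\mathbin{\mathsf{R}^{\leq}}}
\newcommand{\El}{\mathbf{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Pl}{\mathbf{P}}
\newcommand{\ann}{\mathsf{announce}}
\newcommand{\ren}{\mathsf{renew}}
\newcommand{\low}{\mathsf{lower}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\defstyle}{\textbf}

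\begin{document}

\title{A Decidable Finitely Bounded Extension\\ of the Alternating-Time Temporal Logic ATL$^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finitely bounded semantics that Goranko, Kuusisto and R\"onnholm gave for \ATL, a player announces a finite time limit before a temporal formula is evaluated. We extend the full logic \ATLs with such announcements. A limit may govern arbitrarily nested temporal and strategic operators, announcements may be nested, and the logic is closed under negation. There are two restrictions: only the latest limit is in force, and each limit is used monotonically. The logic contains \ATLs, finitely bounded \ATL and Prompt-\LTL objectives, and some of its satisfiable sentences have no image-finite model. We prove that, under perfect information and perfect recall, its satisfiability problem is 2EXPTIME-complete, both over all concurrent game models and over the image-finite ones. This is also the complexity of \ATLs without time limits. The proof solves the emptiness problem for a class of alternating parity automata with a time limit. It replaces the announced numbers by a bounded list of signals ordered by age.
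\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The \emph{alternating-time temporal logics} \ATL and \ATLs \cite{AHK} describe what coalitions of agents can enforce in \emph{concurrent game models}. In \ATL a coalition pursues a goal given by one temporal operator. In \ATLs the goal is any formula of linear temporal logic (\LTL), so it may involve fairness or repeated responses to requests. Under the standard semantics, an eventuality may take arbitrarily long.

Goranko, Kuusisto and R\"onnholm \cite{GKR} gave \ATL a game-theoretic semantics in which two players, \emph{Eloise} and \emph{Abelard}, announce time limits. When the limits are natural numbers, the result is the \emph{finitely bounded semantics}. An until-formula then holds if the coalition can fulfil it within \emph{some} limit, and a release-formula holds if for \emph{every} limit the coalition can maintain it that long. The authors compare this to replacing while-loops by for-loops, and they propose a separate study of the semantics for expressive branching-time logics. Although the finite model property fails, they later proved satisfiability decidable for \CTL \cite{GKRctl} and for \ATL \cite{GKRatl}. In both logics a limit governs a single temporal operator.

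Here we treat the whole of \ATLs. Our logic \FB has bounded operators $\Ub$ and $\Rb$ besides the usual ones, and two quantifiers: $\exists$ lets Eloise announce a new limit, and $\forall$ lets Abelard do so. For example,
\[
\exists\,\coop{\emptyset}\G\coop{A}\G(\neg\mathit{request}\vee\Fb\mathit{grant})
\]
says that there is one limit within which $A$, starting from any reachable state, can answer all requests. A limit stays in force until the next announcement. Eloise's limits bound only until-operators and Abelard's only release-operators, so a larger limit always favours the player who announces it.

Our main result is that satisfiability for \FB is 2EXPTIME-complete, over all models and over image-finite models (Theorem~\ref{thm:main}). We derive it from a theorem on alternating parity automata with one time limit, in which no cycle passes through an announcement (Theorem~\ref{thm:automata}).

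The difficulty lies in the interaction of the two quantifiers. A formula $\forall\varphi$ imposes infinitely many requirements on the same model, one for each limit. A formula $\exists\varphi$ requires one number that works on all branches, whatever Abelard announces later. New requirements of both kinds can arise at every state. We discard the numbers and let each player mark the passage of time by \emph{signals}. The signals are ordered by age, and the owner of the oldest lasting signal that falls silent loses. Abelard's limits are merged as soon as no limit of Eloise lies between them, and this lets finitely many signals suffice. The numbers are then recovered from a finite-memory winning strategy.

The closest earlier work, and the ideas borrowed from it, are the following.
\begin{itemize}[leftmargin=*]
\item Satisfiability for \ATLs is 2EXPTIME-complete by Schewe \cite{Schewe}. We use his observation that only universal path requirements need to accumulate along a path. Our automata extend those of Schewe and Finkbeiner for the alternating-time $\mu$-calculus \cite{SF}. The voting construction in Section~\ref{sec:models} follows \cite{GvD,SF}.

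\item Parametric \LTL \cite{AELP} and Prompt-\LTL \cite{KPV} bound eventualities in linear time, and the corresponding games are solved in \cite{KPV,Zim}. Replacing one bound by marks on a word, and recovering it by pumping, is the alternating-colour technique of \cite{KPV}; see also the temporal cost functions of \cite{CKL}. Exact parametric delays lead to undecidability \cite{AELP}, which is the reason for our monotonicity restriction.

\item Prompt versions of \ATLs \cite{AMRZ} and of Strategy Logic \cite{FMMR} have been studied for model checking on finite models. The restriction to one bound at a time also appears in \cite{FMMR}. We know of no earlier satisfiability result for such a logic with negation, even in the case of \CTLs.

\item Decidable logics of boundedness on infinite trees include weak cost monadic logic \cite{VB} and weak MSO+U with path quantifiers \cite{Boj14}. The former has no nested quantification over bounds. On words the latter defines only Boolean combinations of $\mathbf{\Sigma}^0_2$ sets \cite{Boj11}, so it cannot say that the distances between occurrences of $p$ tend to infinity. Our logic can (Example~\ref{ex:logic}).

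\item Announced limits have also been studied for $\mathsf{ATL}^+$ \cite{GKRplus} and for the modal $\mu$-calculus \cite{HKR,KK}. These $\mu$-calculi keep several limits in force at once and allow recursion through announcements. Our results do not cover them.
\end{itemize}

Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:semantics} defines the logic and gives it evaluation games by means of automata. Section~\ref{sec:satgame} introduces and analyses the satisfiability game. In Section~\ref{sec:comparison} we prove this game correct and derive the main theorems. The translation of formulae into automata is verified in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We fix a set $\Agt=\{1,\dots,k\}$ of agents, $k\geq1$, and a finite set $\Pi$ of proposition symbols. Both are part of the input of our decision problems.

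\begin{definition}
A \defstyle{concurrent game model} $\M$ has a non-empty set $\St$ of \defstyle{states}. Each state $q$ has a \defstyle{valuation} $\ell(q)\subseteq\Pi$ and a non-empty set of \defstyle{actions} for each agent. Each \defstyle{action profile} at $q$, consisting of one action per agent, determines a \defstyle{successor} of $q$. The model is \defstyle{image-finite} if every state has finitely many successors.

A \defstyle{path} is an infinite sequence of states, each followed by one of its successors. A \defstyle{strategy} for a coalition $A\subseteq\Agt$ assigns actions to the members of $A$ after each finite sequence of states.
\end{definition}

A \defstyle{modality} $\Q$ is an expression $\coop A$ or $\dual A$. A \defstyle{move} for $\coop A$ at $q$ is a tuple of actions for $A$; the opponent then chooses the remaining actions. A move for $\dual A$ is a function that answers each tuple of actions for $A$ with a tuple for $\Agt\setminus A$; the opponent then chooses the tuple for $A$. The successors that can result are the \defstyle{outcomes} of the move. The modalities $\coop\emptyset$ and $\dual\Agt$ are \defstyle{universal}: they have just one move, and every successor is an outcome of it.

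In a \defstyle{parity game} the positions carry finitely many priorities, and Eloise wins an infinite play if the greatest priority seen infinitely often is even. A player who cannot move loses. We use three standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An \LTL formula with $m$ distinct subformulae has an equivalent nondeterministic B\"uchi automaton with $2^{O(m)}$ states \cite{VW}. A B\"uchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities \cite{Pit}. Both can be built in time polynomial in these bounds and the alphabet.

\item Parity games of any cardinality are determined by positional strategies \cite{EJ}. A game with $m$ positions and $c$ priorities can be solved in time $m^{O(c)}$.

\item In a parity game, Eloise has a positional strategy that wins from all her winning positions and admits \defstyle{signatures} \cite{EJ,Wal}. The signature $\sig(x)$ of a winning position is a tuple of ordinals indexed by the odd priorities in decreasing order. Let $\leq_j$ compare lexicographically the entries with index at least $j$. If $x$ has priority $j$ and the strategy allows a move from $x$ to $y$, then $\sig(y)\leq_j\sig(x)$, strictly if $j$ is odd.
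\end{enumerate}
By well-foundedness, every infinite sequence of positions that obeys the inequalities in (F3) satisfies the parity condition, whether or not it is a play.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finitely bounded semantics}\label{sec:semantics}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Compositional semantics}

The \defstyle{state formulae} $\varphi$ and \defstyle{path formulae} $\Phi$ of \FB are given by
\begin{align*}
\varphi&::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\coop A\Phi\mid\dual A\Phi\mid\exists\varphi\mid\forall\varphi,\\
\Phi&::=\varphi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\X\Phi\mid\Phi\U\Phi\mid\Phi\Rl\Phi\mid\Phi\Ub\Phi\mid\Phi\Rb\Phi.
\end{align*}
We write $\Fb\Phi$ for $\top\Ub\Phi$ and $\Gb\Phi$ for $\bot\Rb\Phi$, and define $\mathsf F$ and $\mathsf G$ likewise. An occurrence of $\Ub$ or $\Rb$ is \defstyle{bound} by the nearest quantifier above it, if there is one. A \defstyle{sentence} is a state formula in which every $\Ub$ is bound by $\exists$ and every $\Rb$ is bound by $\forall$.

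\begin{definition}
Truth with \defstyle{time limit} $n\in\N$ is denoted by $\models_n$. Literals, connectives, $\mathsf X$, $\mathsf U$ and $\mathsf R$ have their usual meaning and leave $n$ unchanged. A state formula holds on a path if it holds at the first state. For the other cases, let $\Lambda^i$ be the suffix of the path $\Lambda$ from position $i$.
\begin{itemize}[leftmargin=*]
\item $\M,q\models_n\coop A\Phi$ iff there is a strategy for $A$ such that $\M,\Lambda\models_n\Phi$ for every path $\Lambda$ from $q$ consistent with it.
\item $\M,q\models_n\dual A\Phi$ iff every strategy for $A$ is consistent with some path $\Lambda$ from $q$ such that $\M,\Lambda\models_n\Phi$.
\item $\M,q\models_n\exists\varphi$ iff $\M,q\models_m\varphi$ for some $m\in\N$.
\item $\M,q\models_n\forall\varphi$ iff $\M,q\models_m\varphi$ for every $m\in\N$.
\item $\M,\Lambda\models_n\Phi\Ub\Psi$ iff there is $i\leq n$ such that $\M,\Lambda^i\models_n\Psi$ and $\M,\Lambda^j\models_n\Phi$ for all $j<i$.
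\item $\M,\Lambda\models_n\Phi\Rb\Psi$ iff for each $i\leq n$, either $\M,\Lambda^i\models_n\Psi$ or $\M,\Lambda^j\models_n\Phi$ for some $j<i$.
\end{itemize}
\end{definition}

The truth of a sentence does not depend on $n$. Every operator has a dual, so negation is definable, and the negation of a sentence is a sentence. We call $\varphi$ \defstyle{increasing} if $\exists\varphi$ is a sentence, and \defstyle{decreasing} if $\forall\varphi$ is a sentence. Increasing formulae stay true when the limit grows, and decreasing ones stay true when it shrinks.

\begin{example}\label{ex:logic}
Without bounded operators and quantifiers we obtain \ATLs. The finitely bounded until- and release-formulae of \cite{GKR} are $\exists\coop A(\psi\Ub\theta)$ and $\forall\coop A(\psi\Rb\theta)$, where $\psi$ and $\theta$ are sentences. (That paper uses positional strategies, which suffice for these two goals.)

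The sentence
\[
\coop\emptyset\F p\ \wedge\ \forall\,\dual\emptyset\Gb\neg p
\]
is satisfiable, but by K\"onig's Lemma it has no image-finite model. The sentence
\[
\forall\,\coop\emptyset\bigl(\G\F p\wedge\F\G(\neg p\vee\X\Gb\neg p)\bigr)
\]
says that on every path $p$ recurs at distances tending to infinity. It has an image-finite model but no finite model.
\end{example}

\subsection{Evaluation games with a time limit}

We describe evaluation games by finite automata. As in \cite{GKR}, the player who is responsible for the time limit is called the controller.

\begin{definition}\label{def:automaton}
A \defstyle{time-limit automaton} $\Aut$ has a finite set $S$ of states and an initial state $s_0$. Each state has a \defstyle{priority} and a \defstyle{controller}, which is Eloise ($\El$) or Abelard ($\Ab$). For each $s\in S$ and $\ell\subseteq\Pi$ there is a set $\delta(s,\ell)$ of \defstyle{options}. An option is a set of \defstyle{demands} $(\Q,\iota,s')$, where $\Q$ is a modality, $s'\in S$, and the \defstyle{instruction} $\iota$ is $\ann$, $\ren$ or $\low$. A demand with instruction $\ann$ is an \defstyle{announcement}. We require that:
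\begin{enumerate}[label=\roman*)]
\item all demands of $s_0$ are announcements;
\item a demand of $s$ that is not an announcement leads to a state with the same controller as $s$;
\item no cycle of demands between states contains an announcement.
\end{enumerate}
A state is \defstyle{universal} if some demand with a universal modality leads to it. The size $|\Aut|$ is the length of a full listing of these data.
\end{definition}

\begin{definition}
The \defstyle{evaluation game} of $\Aut$ on $\M$ has \defstyle{configurations} $(q,s,n,r)$, where $q\in\St$, $s\in S$, $n\in\N$ is the \defstyle{limit} and $r\leq n$ is the \defstyle{clock}. A round from $(q,s,n,r)$ is played as follows.
\begin{enumerate}[leftmargin=*]
\item Eloise chooses an option in $\delta(s,\ell(q))$, and Abelard chooses a demand $(\Q,\iota,s')$ in it.
\item If $\iota=\ann$, the controller of $s'$ chooses $n'\in\N$, and $r'=n'$. If $\iota=\ren$, then $n'=r'=n$. If $\iota=\low$, the controller of $s$ loses when $r=0$; otherwise $n'=n$ and $r'=r-1$.
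\item Eloise chooses a move for $\Q$ at $q$, and Abelard chooses an outcome $q'$ of it. The next configuration is $(q',s',n',r')$.
\end{enumerate}
This is a parity game: a configuration has the priority of its automaton state, and the positions inside a round have priority $0$. A configuration is \defstyle{winning} if Eloise wins from it. The automaton \defstyle{accepts} $(\M,q)$ if $(q,s_0,0,0)$ is winning.
\end{definition}

The numbers $n$ and $r$ determine only when the controller runs out of time. Hence the game is \defstyle{monotone}: a winning configuration stays winning if $n$ and $r$ are increased at a state controlled by Eloise, or decreased at a state controlled by Abelard.

\begin{proposition}\label{prop:translation}
For every sentence $\varphi$ one can construct, in doubly exponential time, a time-limit automaton that accepts exactly the pairs $(\M,q)$ satisfying $\varphi$. It has at most exponentially many priorities and at most exponentially many universal states.
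\end{proposition}

\begin{proof}
(\textit{Sketch}) Each bounded operator is replaced by an \LTL formula that counts marks on the path, and the marks are tied to renewals of the clock. A path formula under a non-universal modality is followed by a deterministic parity automaton. Under a universal modality, Abelard instead builds a run of a B\"uchi automaton for its negation. The complete proof is in the appendix.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysing satisfiability games}\label{sec:satgame}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a time-limit automaton $\Aut$ with $c$ priorities and $u$ universal states, and put
\[
K=2u+k+1.
\]
We define a game on a finite graph between \defstyle{Builder}, who sides with Eloise and describes a model, and \defstyle{Pathfinder}, who sides with Abelard and chooses a path in it. The game has a \defstyle{general version} and an \defstyle{image-finite version}. They differ only in which modalities count as \defstyle{patient}: the universal ones in the general version, and all of them in the image-finite version.

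\subsection{Tokens and signals}

A \defstyle{token} is a triple $(s,i,e)$ with $s\in S$, a \defstyle{level} $i\in\{0,\dots,K,\infty\}$ and a bit $e\in\{0,1\}$. It is an $\El$-token or an $\Ab$-token according to the controller of $s$. A \defstyle{board} is a set of tokens. Its \defstyle{vacant level} is the least $d\in\{1,\dots,K\}$ that holds no $\El$-token. We check below that this exists.

Each finite level $i$ has two \defstyle{signals}: $\El_i$ belongs to Builder and $\Ab_i$ to Pathfinder. They are ordered by
\[
\El_0<\Ab_0<\El_1<\Ab_1<\dots<\El_K<\Ab_K.
\]
Intuitively, a token is a configuration that Eloise has to win. Its level stands for its limit, with older limits on lower levels, and two ticks of the controller's signal without a renewal mean that time has run out. A token on level $\infty$ stands for all of Abelard's limits at once.

\begin{definition}\label{def:satgame}
The \defstyle{satisfiability game} starts from the board $\{(s_0,0,0)\}$. A round from a board with vacant level $d$ is played as follows.
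\begin{enumerate}[leftmargin=*]
\item Builder chooses $\ell\subseteq\Pi$ and, for each token $(s,i,e)$, an option in $\delta(s,\ell)$. She loses if she cannot. She also chooses which of her signals \defstyle{tick}. Then Pathfinder chooses which of his signals tick.

\item Each demand $(\Q,\iota,s')$ in the option of a token $(s,i,e)$ produces \defstyle{requests}. A request consists of this token, this demand and a \defstyle{target} token.
\begin{enumerate}[label=\alph*)]
\item The demand is \defstyle{ordinary} if $\iota\neq\ann$ and $i\neq\infty$. Put $i'=i$ if $i<d$, and $i'=i-1$ otherwise. Let $\Pl$ control $s$, and put
\[
e'=\begin{cases}
0&\text{if $\iota=\ren$ or $i'\neq i$,}\\
e+1&\text{if $\iota=\low$, $i'=i$ and $\Pl_i$ ticks,}\\
e&\text{otherwise.}
\end{cases}
\]
If $e'\leq1$, there is one request, with target $(s',i',e')$. If $e'=2$, the demand \defstyle{expires} and produces no request. Builder loses if a demand of an $\El$-token expires.
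\item Otherwise the demand is \defstyle{fresh}. It produces a request with target $(s',K,0)$. If Abelard controls $s'$ and $\Q$ is patient, it produces a second request, with target $(s',\infty,0)$.
\end{enumerate}

\item All requests with universal modalities are \defstyle{selected}. Among the others, Pathfinder selects requests with modalities $\coop{A_1},\dots,\coop{A_j}$, where $j\geq0$ and the coalitions are pairwise disjoint. He may also select one with a modality $\dual B$ such that $A_1\cup\dots\cup A_j\subseteq B$.

\item A selected request \defstyle{leads to} its target, with one exception. If the target is an $\El$-token $(s',i',e')$, the request is \defstyle{redirected} to the token of least level among all selected targets with state $s'$ and bit $e'$, whenever that level is below $i'$. The next board consists of the tokens to which the selected requests lead.
\end{enumerate}

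A \defstyle{trace} is a sequence of tokens on consecutive boards, together with selected requests leading from each to the next. These requests are its \defstyle{steps}. An infinite trace is \defstyle{bad} if its states violate the parity condition and it does not remain on level $\infty$ from some point on.

In an infinite play, a level $i$ is \defstyle{lasting} if the vacant level exceeds $i$ in all but finitely many rounds. A signal is \defstyle{silent} if its level is lasting and it ticks only finitely often. If there is a silent signal, the owner of the least one loses. If there is none, Builder wins iff no trace is bad.
\end{definition}

At most $k$ requests with non-universal modalities are selected in a round, since the sets $A_1,\dots,A_j$ and $\Agt\setminus B$ are non-empty and disjoint. Because of redirection, a board therefore has at most $2u+k<K$ many $\El$-tokens, and its vacant level exists. In total a board has at most
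\[
T=2u(K+2)+k
\]
tokens. Only $\Ab$-tokens occur on level $\infty$.

\subsection{Solving the game}

A strategy \defstyle{has $R$ situations} if there is a set of $R$ values, one of which is current at the start of each round, with the following property. The current value determines the board. Together with the opponent's choices in the round, it also determines the player's own choices and the next value.

\begin{proposition}\label{prop:solve}
In either version of the satisfiability game, one of the players has a winning strategy with finitely many situations. The winner can be found in time $|\Aut|^{\mathrm{poly}(k,c,u)}$.
\end{proposition}

\begin{proof}
There are at most $(2(K+2)|S|+1)^T$ boards. From each, a round can be played in at most $|\Aut|^{T+1}4^{K+1}(2T|\Aut|+1)^k$ ways. Regard the full description of a round as a letter.

A B\"uchi automaton can guess a bad trace by storing only the index of the current token in a listing of the board, a guessed odd priority and a few bits. This takes $O(Tc)$ states. It can also guess the least vacant level that occurs infinitely often, which determines the lasting levels. It then checks either that a guessed signal of Builder is the least silent one, or that no signal is silent and some trace is bad. Each check consists of $O(K)$ conditions saying that an event occurs finitely often or infinitely often. The conditions of the first kind need one guessed starting point, and those of the second kind need one cyclic counter. So the infinite plays won by Pathfinder are recognised with $\mathrm{poly}(k,c,u)$ states.

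Determinise this automaton by (F1) and take its product with the game. The result is a parity game with $|\Aut|^{\mathrm{poly}(k,c,u)}$ positions and $\mathrm{poly}(k,c,u)$ priorities. Apply (F2). The situations are the pairs of a board and a state of the deterministic automaton.
\end{proof}

\subsection{Recovering time limits from signals}

A step of a trace is \defstyle{ordinary} if its demand is ordinary. Such a step never raises the level. It is \defstyle{steady} if the level stays the same. In a steady step on level $i$, the vacant level exceeds $i$ and there is no redirection.

The next lemma shows that the winner's waiting times are bounded in terms of the opponent's \emph{earlier} signals alone. We will apply it to both players. For a strategy with $R$ situations and a number $m\geq1$, put
\[
L(m)=(K+1)(2Rm+1).
\]

\begin{lemma}\label{lem:timing}
Let $\Pl\in\{\El,\Ab\}$. Consider a finite play in which the owner of the signals $\Pl_i$ follows a winning strategy with $R$ situations. Take a trace of $\Pl$-tokens consisting of $L(m)$ ordinary steps. Suppose that during any $m$ consecutive steady steps of the trace on a level $i$, every signal of the opponent below $\Pl_i$ ticks. Then some step of the trace has instruction $\ren$.
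\end{lemma}

\begin{proof}
We first show that $\Pl_i$ ticks during any $Rm$ consecutive steady steps on level $i$. Suppose not, and divide these rounds into $R$ blocks of length $m$. Two of the $R+1$ block boundaries have the same situation. The opponent can repeat forever the choices made between them. In the resulting play the levels $0,\dots,i$ are lasting, $\Pl_i$ is silent, and all of the opponent's signals below $\Pl_i$ tick infinitely often. So the least silent signal belongs to the player who follows the winning strategy, a contradiction.

At most $K$ steps of the trace are not steady. Hence it has $2Rm$ consecutive steady steps, say on level $i$, and $\Pl_i$ ticks at least twice during them. If they all had instruction $\low$, one of their demands would expire. This is impossible, as an expired demand produces no request.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Satisfiability games vs evaluation games}\label{sec:comparison}
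%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both directions of the correctness proof maintain a non-decreasing list of numbers indexed by the levels $0,\dots,K$. In each round one entry is deleted and a larger one is appended. To build a model we delete entry $d-1$, so the two merged levels keep the larger number. To play from a given model we delete entry $d$, so they keep the smaller one.

\subsection{From winning strategies to models}\label{sec:models}

\begin{proposition}\label{prop:sound}
If Builder wins the general version, then $\Aut$ accepts some $(\M,q)$. If she wins the image-finite version, then $\M$ can be taken image-finite.
\end{proposition}

\begin{proof}
Fix a winning strategy of Builder with $R$ situations.

\medskip\noindent\emph{The model.}
The states of $\M$ are finite sequences of action profiles, and a transition appends the chosen profile. The state $q$ is the empty sequence. To each state of length $t$ we attach $t$ rounds of a play that follows the strategy. We also attach \defstyle{periods} $P(0)\leq\dots\leq P(K)$ and counters $w(0),\dots,w(K)$, all of which are $0$ at $q$.

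At a given state, let Builder begin the next round according to her strategy. Her choice $\ell$ is the valuation of the state. Let $\Ab_i$ tick iff $w(i)=0$. This fixes the requests. List those with non-universal modalities of the form $\dual B$ as $\rho_0,\dots,\rho_{h-1}$.

An action of an agent is a triple $(x,y,z)$. The \defstyle{vote} $x$ is a request with a non-universal modality of the form $\coop A$, or an abstention. Further, $0\leq y<\max(h,1)$ and $z\in\N$. In the image-finite version we allow only $z=0$, which makes $\M$ image-finite. An action profile selects:
\begin{itemize}[leftmargin=*]
\item all requests with universal modalities;
\item each request with modality $\coop A$, $A\neq\emptyset$, for which all members of $A$ vote;
\item if $h>0$, the request $\rho_j$, where $j$ is the sum of the numbers $y$ modulo $h$, provided that its coalition contains all the coalitions from the previous item.
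\end{itemize}
This is a legal choice for Pathfinder, and it completes the round. At the successor state, $w(i)$ becomes the old value of $P(i)$ if $\Ab_i$ ticked, and decreases by one otherwise. The new periods are obtained by deleting the entry $P(d-1)$, where $d$ is the vacant level, and appending the maximum of $P(K)+1$ and the agents' numbers $z$.

Each $P(i)$ is non-decreasing along a path, so $w(i)\leq P(i)$ throughout. At states of length $t$ we have $P(K)\geq t$. If $\Ab_i$ ticks while its period is $P(i)$, its next tick comes exactly $P(i)+1$ rounds later.

Eloise can \defstyle{force} any request: she has a move for its modality all of whose outcomes select it. This is trivial for a universal modality. For $\coop A$, all members of $A$ vote for the request. For $\dual B$, the agents outside $B$ abstain, and one of them chooses $y$ to give the required sum. If the modality is not patient, she can also make the new $P(K)$ as large as she wishes, by choosing $z$.

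\medskip\noindent\emph{Eloise's strategy.}
In the evaluation game Eloise follows a trace, starting from $(s_0,0,0)$. She plays the option that Builder chose for the current token. When Abelard has chosen a demand, she forces a request produced by it and passes to the token to which that request leads. Two choices remain to be specified.
\begin{itemize}[leftmargin=*]
\item When she must announce a limit, she announces $L(m)$ with $m=P(K)+1$.
\item Suppose the demand is fresh and leads to a state of Abelard, and let $n$ be the limit after its instruction is executed. If the modality is not patient, she forces the request to level $K$ and makes the new $P(K)$ at least $n$. If it is patient, she forces the request to level $K$ when $P(K)\geq n$, and the request to level $\infty$ otherwise.
\end{itemize}

We check that the request she needs always exists. No demand of an $\El$-token expires, since Builder's strategy is winning. At an $\Ab$-token on a finite level $i$, the limit satisfies $n\leq P(i)$. Indeed, this holds on entry to level $K$. In an ordinary step, either $i<d$ and $P(i)$ does not decrease, or $i\geq d$ and the entry $P(i)$ moves down with the token. For a demand of this token to expire, $\Ab_i$ must tick now and must have ticked earlier, with only steady $\low$ steps from that tick onwards. There would be at least $n+1$ such steps, so Abelard would already have lost.

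Next, Eloise never runs out of time. Suppose she has announced $L(m)$. Until the next announcement, her token satisfies
\[
P(j)<m\quad\text{for all levels $j$ below the level $i$ of the token.}
\]
This holds at first, because the new entries below $K$ are old entries. It is preserved by ordinary steps, where $i\neq d$. If $i<d$, the entries below $i$ are unchanged. If $i>d$, one of them is deleted and the token moves down. Redirection only lowers $i$. Thus $w(j)<m$ for $j<i$, so each $\Ab_j$ with $j<i$ ticks within $m$ rounds. By Lemma~\ref{lem:timing} there are never $L(m)$ consecutive $\low$ steps, and her clock stays positive.

Eloise therefore loses no finite play. In an infinite play, all of Pathfinder's signals tick infinitely often along the path. Since Builder wins the attached play, it has no silent signal and no bad trace. There are only finitely many announcements, by Definition~\ref{def:automaton}, and $P(K)$ tends to infinity. So Eloise's trace does not remain on level $\infty$, and it satisfies the parity condition.
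\end{proof}

\subsection{From models to winning strategies}

\begin{proposition}\label{prop:complete}
If $\Aut$ accepts some $(\M,q_0)$, then Builder wins the general version. If $\M$ is image-finite, she also wins the image-finite version.
\end{proposition}

\begin{proof}
Otherwise Pathfinder has a winning strategy with $R$ situations, by Proposition~\ref{prop:solve}. We construct a play that follows it and is won by Builder. Fix a strategy of Eloise in the evaluation game, with signatures as in (F3).

Before round $t$ we have a state $q_t$ of $\M$ and numbers $N(0)\leq\dots\leq N(K)$, initially all $1$. We maintain two conditions.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item Each token $(s,i,e)$ with $i\neq\infty$ carries a winning configuration $(q_t,s,n,r)$.
\item For each token $(s,\infty,0)$, all configurations $(q_t,s,n,r)$ are winning.
\end{enumerate}
The initial token carries $(q_0,s_0,0,0)$.

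\medskip\noindent\emph{One round.}
Builder chooses $\ell(q_t)$ and lets $\El_i$ tick iff $N(i)$ divides $t$. For a token on a finite level, she chooses the option that Eloise plays at its configuration. For $(s,\infty,0)$, she chooses an option that Eloise plays at $(q_t,s,n,n)$ for infinitely many $n$.

After Pathfinder's ticks, we give each request, with demand $(\Q,\iota,s')$, a move for $\Q$ at $q_t$. If its target is on a finite level, we also give it a pair $(n',r')$ such that $(q',s',n',r')$ is winning for every outcome $q'$ of the move.
\begin{itemize}[leftmargin=*]
\item For an ordinary demand, or an announcement by Eloise, we take the pair and the move that result from her strategy. If the source token is on level $\infty$, we use any configuration $(q_t,s,n,n)$ at which she plays the chosen option.

Let $m$ exceed $N(K)$ and the finitely many limits that she announces here. The list $N$ for the next round is obtained by deleting $N(d)$ and appending $m$.

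\item Consider a fresh demand such that Abelard controls $s'$. For every $j\in\N$ there is a move all of whose outcomes $q'$ make $(q',s',j,j)$ winning. For an announcement, this is because Abelard may announce $j$. Otherwise the source token is on level $\infty$. Then we take $n>j$ such that Eloise plays the option at $(q_t,s,n,n)$, and use monotonicity.

The request to level $K$ gets the pair $(L(m),L(m))$ and a move for $j=L(m)$. If there is a request to level $\infty$, then $\Q$ is universal or $\M$ is image-finite. In both cases only finitely many sets are outcome sets of moves for $\Q$ at $q_t$. So one move works for infinitely many $j$, and by monotonicity for all limits and clocks. That request gets this move.
\end{itemize}

Pathfinder now selects requests. Their moves have a common outcome $q_{t+1}$. To find it, combine the tuples for the disjoint coalitions $A_1,\dots,A_j$. If a request with a non-universal modality $\dual B$ is selected, extend the tuple to $B$ and apply that request's move. Otherwise extend it arbitrarily.

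Every token on the new board is the target of at least one selected request. If its level is finite, each such request offers a configuration $(q_{t+1},s',n',r')$. The token takes one with lexicographically least signature, and we call the corresponding request its \defstyle{parent}. Requests that were redirected to the token are not considered. Now (I1) and (I2) hold again.

\medskip\noindent\emph{The round is well defined.}
We must check that no demand of an $\El$-token expires, and that an ordinary $\low$ demand of an $\Ab$-token never meets the clock value $0$. The initial token has no ordinary demands. From any other token on a finite level, follow parents backwards until a fresh demand is met. This gives a trace of ordinary steps without redirection, along which the limit $n$ is constant and the clock behaves as in the evaluation game. The trace starts on level $K$ with a full clock. Let $m$ be the value of $N(K)$ at that time.

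Suppose it consists of $\El$-tokens, so that $n<m$. Its level $i$ is never vacant, and hence $N(i)=m$ throughout. For a demand to expire, $\El_i$ must tick now and must have ticked earlier, with only steady $\low$ steps from that tick onwards. There would be at least $m>n$ such steps, which the clock does not allow.

Suppose it consists of $\Ab$-tokens, so that $n=L(m)$. The number $N(i)$ on its level never increases: it is unchanged unless $i=d$, and then it is replaced by $N(d-1)$. During steady steps on level $i$, the numbers $N(0),\dots,N(i)$ are therefore constant and at most $m$. So each of $\El_0,\dots,\El_i$ ticks in any $m$ consecutive steady steps. By Lemma~\ref{lem:timing} the trace has no $L(m)$ consecutive $\low$ steps, and its clock is positive.

\medskip\noindent\emph{Builder wins.}
The play is infinite. If level $i$ is lasting, then $N(i)$ is eventually constant and $\El_i$ ticks infinitely often. So no signal of Builder is silent, and it suffices to show that no trace is bad.

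Take an infinite trace that does not remain on level $\infty$. It contains finitely many announcements, so from some point on all its steps are ordinary, and from some later point on they are all steady. Consider such a step, from a token carrying $x$ to a token carrying $y$. It is not redirected, so its request offered the second token a configuration $y'$, and $\sig(y)\leq\sig(y')$ lexicographically. Moreover, $y'$ follows $x$ in one round of Eloise's strategy. Hence $\sig(y)\leq_j\sig(x)$ for the priority $j$ of $x$, strictly if $j$ is odd. The trace thus satisfies the parity condition. Builder wins the play, a contradiction.
\end{proof}

\subsection{Decidability and complexity}

Propositions~\ref{prop:solve}, \ref{prop:sound} and~\ref{prop:complete} together give the following.

\begin{theorem}\label{thm:automata}
Let $\Aut$ be a time-limit automaton with $k$ agents, $c$ priorities and $u$ universal states. One can decide in time $|\Aut|^{\mathrm{poly}(k,c,u)}$ whether $\Aut$ accepts some $(\M,q)$, and whether it accepts some $(\M,q)$ with $\M$ image-finite.
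\end{theorem}

\begin{theorem}\label{thm:main}
Satisfiability of \FB sentences is 2EXPTIME-complete, both over all concurrent game models and over image-finite concurrent game models.
\end{theorem}

\begin{proof}
The automaton from Proposition~\ref{prop:translation} has doubly exponential size, while $c$ and $u$ are singly exponential. So the bound in Theorem~\ref{thm:automata} is doubly exponential.

For hardness, \CTLs is a fragment of \FB, with $\coop\emptyset$ and $\dual\emptyset$ as its path quantifiers. Its satisfiability problem is 2EXPTIME-hard \cite{VS}. It has the finite model property, so the lower bound applies to both classes of models.
\end{proof}

Since sentences are closed under negation, validity and equivalence are decidable too. For instance, one can decide whether the standard and the finitely bounded readings of an \ATL formula agree on all models of a given \ATLs specification. One can also decide whether time limits can be chosen independently of the model.

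\begin{corollary}
Given increasing formulae $\varphi$ and $\psi$, one can decide in doubly exponential time whether there is a function $g\colon\N\to\N$ such that, for all $\M$, $q$ and $n$,
\[
\M,q\models_n\varphi\quad\text{implies}\quad\M,q\models_{g(n)}\psi.
\]
\end{corollary}

\begin{proof}
There is no such $g$ iff, for some $n$ and every $m$, some $(\M_m,q_m)$ satisfies $\varphi$ with limit $n$ and $\neg\psi$ with limit $m$. This holds iff the sentence
\[
\bigl(\exists\,\coop\emptyset\X\varphi\bigr)\wedge\bigl(\forall\,\dual\emptyset\X\neg\psi\bigr)
\]
is satisfiable. For one direction, take the disjoint union of the models $\M_m$ and add a state whose successors are the states $q_m$. For the other, take the $q_m$ among the successors of a state satisfying the sentence.
\end{proof}

\subsection*{Concluding remarks}

Finite time limits, used monotonically and one at a time, can be added to \ATLs without raising the complexity of satisfiability. The proof shows that satisfiability depends only on the order in which the limits are announced. It also isolates the role of infinite branching, which separates the finitely bounded semantics from the standard one in \cite{GKR}. With infinitely many actions, Eloise can meet each of Abelard's limits on a separate branch. With finitely many successors, one move must serve all his limits, so in effect he may postpone his announcement.

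The argument uses the fact that a configuration has one limit, announced before the play that it bounds. It also uses the absence of cycles through announcements, since redirection may increase a signature. We make no claim about logics that drop these conditions. A complete axiomatisation of \FB, extending the one for finitely bounded \ATL in \cite{GKRatl}, is a natural next problem.

\section*{APPENDIX: THE TRANSLATION INTO AUTOMATA}

\subsection*{Proof of Proposition~\ref{prop:translation}}

Replace $\varphi$ by the equivalent sentence $\exists\varphi$, and distinguish between occurrences of subformulae. A proper subformula is controlled by Eloise if the nearest quantifier strictly above it is $\exists$, and by Abelard if that quantifier is $\forall$.

\medskip\noindent\emph{Removing the bounded operators.}
For a subformula $\Q\Phi$, let $\At$ be the set of maximal state subformulae of $\Phi$, called its \defstyle{atoms}. We may evaluate $\Phi$, with a given limit, on words whose letters are subsets of $\At$. Enlarging the letters preserves truth.

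Take a new symbol $\cut$. Let $\Phi^\circ$ be the \LTL formula over $\At\cup\{\cut\}$ obtained by rewriting each $\Psi\Rb\Theta$ outside the atoms as $\neg(\neg\Psi\Ub\neg\Theta)$, and then replacing each $\Psi\Ub\Theta$ outside the atoms by
\[
(\Psi\wedge\neg\cut)\U\bigl(\Theta\vee(\Psi\wedge\X((\Psi\wedge\neg\cut)\U\Theta))\bigr).
\]
This says that $\Psi$ holds until $\Theta$, with at most one cut before $\Theta$ is reached. The formula $\Phi^\circ$ has linearly many distinct subformulae.

The cuts of a word are \defstyle{$n$-sparse} if any two are at least $n$ apart. They are \defstyle{$n$-dense} if any $n$ consecutive positions contain one. In the first case, $n$ consecutive positions contain at most one cut. In the second, an interval with at most one cut has fewer than $2n$ positions. Induction on $\Phi$ gives the following implications.
\begin{center}
\begin{tabular}{l|l|l}
controller & $n$-sparse cuts & $n$-dense cuts\\\hline
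Eloise & $\Phi$ with limit $n$ implies $\Phi^\circ$ & $\Phi^\circ$ implies $\Phi$ with limit $2n$\\
Abelard & $\Phi^\circ$ implies $\Phi$ with limit $n$ & $\Phi$ with limit $2n$ implies $\Phi^\circ$
\end{tabular}
\end{center}

\medskip\noindent\emph{The automaton.}
We specify $\delta(s,\ell)$ by a positive Boolean combination $\beta(s,\ell)$ of demands. The options are those sets of its demands that satisfy it. Choosing an option and a demand is then equivalent to descending through $\beta(s,\ell)$, with Eloise resolving disjunctions and Abelard resolving conjunctions.

Each subformula $\Q\Phi$ contributes a set of states, its \defstyle{component}, with the same controller as $\Q\Phi$. Together with the components we define $\beta(\psi,\ell)$ for state subformulae $\psi$, by recursion.
\begin{itemize}[leftmargin=*]
\item For a literal it is true or false according to $\ell$, and it commutes with $\wedge$ and $\vee$.
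\item $\beta(\Q\Phi,\ell)$ is $\beta(s,\ell)$ for the initial state $s$ of the component, with every $\low$ changed to $\ren$.
\item $\beta(\exists\psi,\ell)$ and $\beta(\forall\psi,\ell)$ are $\beta(\psi,\ell)$ with every instruction changed to $\ann$.
\end{itemize}

If $\Q$ is not universal, the component is a deterministic parity automaton for $\Phi^\circ$, with transition function $\eta$. We let $\beta(s,\ell)$ be
\[
\bigvee_{H\subseteq\At}\Bigl(\ \bigwedge_{\psi\in H}\beta(\psi,\ell)\ \wedge\ \bigl((\Q,\ren,\eta(s,H\cup\{\cut\}))\star(\Q,\low,\eta(s,H))\bigr)\Bigr),
\]
where $\star$ is $\vee$ if Eloise is the controller and $\wedge$ otherwise. Thus Eloise claims some atoms, Abelard may challenge one, and the controller places the cuts.

If $\Q$ is universal, take a B\"uchi automaton for $\neg\Phi^\circ$ with one initial state. Give its accepting states priority $1$ and its other states priority $0$. If Abelard is the controller, this is the component, and $\beta(s,\ell)$ is
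\[
\bigwedge_{s\xrightarrow{H}s'}\Bigl(\ \bigvee_{\psi\in\At\setminus H}\beta(\psi,\ell)\ \vee\ (\Q,\iota_H,s')\Bigr),
\]
where $\iota_H$ is $\ren$ if $\cut\in H$ and $\low$ otherwise. If Eloise is the controller, the states are pairs $(s,j)$ with the priority of $s$, where $j\in\{0,1,2\}$ is initially $0$. We let $\beta((s,j),\ell)$ be
\[
\bigwedge_{s\xrightarrow{H}s'}\Bigl(\ \bigvee_{\psi\in\At\setminus H}\beta(\psi,\ell)\ \vee\ (\Q,\low,(s',j'))\ \vee\ (\Q,\ren,(s',\min(j'+1,2)))\Bigr).
\]
Here transitions with $\cut\in H$ are included only if $j=2$, and for them $j'=0$. For the other transitions $j'=j$. So Abelard may place a cut only after Eloise has chosen the renewing demand twice since his previous cut.

Finally, add an initial state $s_0$, controlled by Eloise and with priority $0$, and put $\beta(s_0,\ell)=\beta(\exists\varphi,\ell)$. Every announcement either leaves $s_0$ or leads to the component of a proper subformula, and the controller changes only through announcements. So Definition~\ref{def:automaton} is satisfied.

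By (F1) there are at most doubly exponentially many states and exponentially many priorities. Universal states occur only in the B\"uchi components, so there are at most exponentially many. Each $\beta(s,\ell)$ contains at most exponentially many distinct demands, since they lead to successors of $s$ or of initial states of components. Hence all options can be listed in doubly exponential time.

\medskip\noindent\emph{Correctness.}
Write $\Win_n(\psi,q)$ if Eloise wins when a round starts from $\beta(\psi,\ell(q))$ at $q$ with limit $n$. The clock is irrelevant, because this formula contains no $\low$. Put $(a,b)=(n,4n+10)$ if Eloise controls $\psi$, and $(a,b)=(4n+10,n)$ if Abelard does. We prove by induction on $\psi$, for all $n$ and $q$, that
\[
\M,q\models_a\psi\quad\Longrightarrow\quad\Win_n(\psi,q)\quad\Longrightarrow\quad\M,q\models_b\psi.
\]
Literals and connectives are immediate.

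\smallskip
\textbf{Case 1.} Let $\psi$ be $\exists\theta$ or $\forall\theta$. By monotonicity, Eloise wins after a demand $(\Q,\ann,s')$ iff she wins after $(\Q,\ren,s')$ with every sufficiently large limit. If she does not, she loses after $(\Q,\ren,s')$ with every sufficiently large limit. There are finitely many demands, so $\Win_n(\psi,q)$ holds iff $\Win_m(\theta,q)$ holds for all sufficiently large $m$. By induction, this means that $\theta$ is true at $q$ for all sufficiently large limits, which is equivalent to the truth of $\psi$. Applied to $\exists\varphi$, this case gives the proposition.

\smallskip
For the other cases, call the rounds $0,n+1,2(n+1),\dots$ \defstyle{regular}. A controller who chooses the renewing demand exactly in the regular rounds never runs out of time. Conversely, a controller who does not run out of time chooses it at least once in any $n+2$ consecutive rounds. (The extra round allows for the automatic renewal in round $0$.)

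\smallskip
\textbf{Case 2.} Let $\psi=\Q\Phi$ with $\Q$ not universal. With a fixed limit, $\Phi$ is an \LTL property of the truth values of its atoms. Apply (F2) to the product of $\M$ with a deterministic parity automaton for this property. It follows that $\Q\Phi$ holds iff Eloise can ensure $\Phi$ by choosing a move for $\Q$ after each finite sequence of states.

Suppose $\M,q\models_a\psi$. Eloise chooses such moves and claims exactly the atoms true with limit $a$. If she is the controller, she cuts in the regular rounds. She wins every challenge by induction. In an infinite play inside the component, the cuts are $n$-sparse if she is the controller and $(n+2)$-dense if Abelard is. By the table, and since $2(n+2)\leq4n+10$, the word satisfies $\Phi^\circ$. So she wins.

Suppose $\Win_n(\psi,q)$, and fix a positional winning strategy. Let Abelard never challenge, and let him cut in the regular rounds if he is the controller. Then Eloise's moves depend only on the sequence of states, and every resulting word satisfies $\Phi^\circ$. By the table it satisfies $\Phi$ with limit $b$. She would win a challenge to any claimed atom, so by induction these atoms are true with limit $b$. Hence $\M,q\models_b\psi$.

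\smallskip
\textbf{Case 3.} Let $\psi=\Q\Phi$ with $\Q$ universal, so that $\psi$ says that all paths satisfy $\Phi$.

Suppose $\M,q\models_a\psi$. If Abelard's letter $H$ omits an atom true with limit $a$, Eloise passes to that atom and wins by induction. Otherwise she stays in the component. If she is the controller, she renews in the regular rounds, which makes Abelard's cuts $n$-sparse. If he is the controller, his cuts are $(n+2)$-dense unless he loses on time. So in an infinite play inside the component the word satisfies $\Phi^\circ$. His run is then not accepting, and Eloise wins.

Suppose that some path $\Lambda$ from $q$ violates $\Phi$ with limit $b$. Label its positions with the atoms true with limit $b$. If Abelard is the controller, put cuts in the regular rounds. If Eloise is, put them at the positive multiples of $2n+4$, so that they are $(2n+5)$-dense. By the table the word violates $\Phi^\circ$. Abelard follows $\Lambda$ and an accepting run on this word. If Eloise is the controller and does not lose on time, she chooses the renewing demand twice in any $2n+4$ consecutive rounds, so all his cuts are permitted. By induction she cannot win by passing to an omitted atom. Hence $\Win_n(\psi,q)$ fails. \qed

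\end{document}
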